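# A Kesten–Stigum Threshold for Learning Good Atomic Interventions under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a known causal graph still helps to find the best atomic intervention on $N$ nodes, once unobserved confounders join the nodes into one large c-component and no effect need be identifiable. We show that there is a sharp threshold. Consider sparse binary networks with overlap in which each hidden variable has at most $D$ children, each observed node has at most two hidden parents, and these parents change its conditional probabilities by a factor of at most $(1+\theta)/(1-\theta)$. Suppose no directed path joins two non-reward nodes of one c-component. If $(D-1)\theta^2\le 1$, which is the Kesten–Stigum bound, then $O(\log N)$ rounds suffice for any fixed accuracy. If $(D-1)\theta^2>1$, the minimax simple regret after $T$ rounds is $\Theta(\min\{1,\sqrt{N/T}\})$, as for a bandit with no side-information. For $(D-1)\theta\le1$ we determine the minimax simple regret up to logarithmic factors: it is $\min\{\sqrt{N/T},\,T^{-1/(2+\alpha)}\}$ with $\alpha=\log(D-1)/\log(1/\theta)$. Finally, we prove that both phases occur without the restriction on directed paths, including on semi-Markovian graphs.

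## 1 Introduction

A causal Bayesian network (CBN) describes how a system behaves when it is left alone and when one of its variables is forced to a value. In the causal bandit problem of Lattimore et al. [15], a learner knows the graph of a CBN but not its probabilities, and seeks the atomic intervention that maximizes a reward $Y$. One observational sample can carry information about every arm. With $N$ intervenable nodes, this can reduce the number of rounds from order $N$ to order $\log N$.

Maiti, Nair and Sinha [16] showed that this gain can survive unobserved confounders. Their guarantee has two requirements. Every effect must be identifiable from observations, and the c-components (the sets of nodes linked by chains of confounders) must be small. Their complexity parameter $m$ equals $N$ as soon as all c-components have more than $\sqrt{\log_2N}$ nodes.

Both requirements fail easily. Consider a large version of their example, in which a health authority must choose one of many precautions to mandate. Unrecorded circumstances, such as income or housing, each influence a few of the behaviours recorded in a survey. These small groups overlap, so they chain into a single c-component. If one of the circumstances also affects the risk of infection, then no precaution's effect is identifiable. Existing algorithms then offer nothing better than trying every mandate, however weak the individual confounders are.

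In this work we show that the strength of the confounders decides whether this is necessary. Suppose each circumstance affects at most five variables, each variable is affected by at most two circumstances, and the behaviours act directly on infection. If the circumstances change probabilities by a factor of at most $3$, then $O(\log N)$ rounds suffice. For every larger factor, $\Omega(N)$ rounds may be needed.

### 1.1 Our Contributions

Let each hidden variable have at most $D$ children and each observed node at most $J$ hidden parents. Let $\Lambda$ bound the factor by which hidden parents can change a conditional probability. Put
$$\theta=\frac{\Lambda-1}{\Lambda+1},\qquad b=(J-1)(D-1),\qquad \alpha=\frac{\log b}{\log(1/\theta)} .$$
Thus $\alpha=1$ when $b\theta=1$, and $\alpha=2$ when $b\theta^2=1$. A graph is *layered* if no directed path joins two non-reward nodes of the same c-component. Section 2 gives the remaining assumptions. None of our upper bounds assumes identifiability or depends on the sizes of the c-components.

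**Simple Regret for Layered Graphs.** If $b\theta^2\le1$, our first algorithm reaches any fixed accuracy in $O(\log N)$ rounds. If $b\theta^2<1$, its simple regret is $\tilde O(T^{-\min\{1,\,2-\alpha\}/(2+\alpha)})$ (Theorem 3.1).

**Lower Bounds.** If $(D-1)\theta^2>1$, there are layered graphs on which every algorithm has simple regret $\Omega(\min\{1,\sqrt{N/T}\})$, even given the observational distribution (Theorem 4.1). For $J=2$ this locates the threshold exactly, including the critical point. A second lower bound shows that the exponent $1/(2+\alpha)$ is optimal for all $J$ and $D$ with $b\theta\le1$ (Theorem 4.2).

**Simple Regret for General Graphs.** If $b\theta<1$, a second algorithm has simple regret $\tilde O(T^{-(1-\alpha)/2})$ on graphs that need not be layered (Theorem 5.1). Strong but bounded confounding forces the unstructured rate even on semi-Markovian graphs of bounded degree (Theorem 4.3). We do not locate the threshold for general graphs.

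### 1.2 Related Work

Simple regret with atomic interventions was studied for parallel graphs in [15], for no-backdoor graphs in [19], and for identifiable semi-Markovian graphs in [16], which builds on the estimator of [5]. Jamshidi et al. [12] added costs and revised the analysis of [16], again under identifiability. Xiong and Chen [28] gave gap-dependent bounds that use observations through admissible adjustment sequences. Yabe et al. [29] treat general interventions without hidden variables. Covering designs [2, 22] avoid identifiability, but they intervene on many nodes at once and their cost is exponential in the size of the c-components. A lower bound linear in $N$ is known when the graph is only partly given [10]. In our lower bounds it is fully given. Bounding a confounder by a relative risk is standard in sensitivity analysis [8].

The threshold $b\theta^2=1$ comes from branching processes and reconstruction on trees [14, 9]. We know of no earlier connection between it and causal bandits. Several of our tools are borrowed. Lemma B.1 is the information-percolation bound of Polyanskiy and Wu [20]; see also [1]. The path count in Lemma C.2 follows work on community detection [17, 18]. Lemma D.1 combines the correlation-decay recursion of [27, 11] with Birkhoff's contraction estimate [6].

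Our first estimator combines augmented inverse propensity weighting [21] with defensive forecasting [25]. Wang and Shah [26] earlier debiased such estimators without an outcome model, for sparse logistic propensities. Our second algorithm uses least-squares density ratio fitting [13], and an orthogonality argument in the spirit of the "piranha" inequalities of [24].

## 2 Model and Preliminaries

**Causal Bayesian Network.** A CBN $\mathcal C=(\mathcal G,\mathbb P)$ has binary observed nodes $\mathbf V$ and hidden nodes $\mathbf U$. The hidden nodes have no parents and are independent. Each $V\in\mathbf V$ has observed parents $\mathbf{Pa}(V)$ and a table $\mathbb P(V=v\mid \mathbf z,\mathbf u)$, where $\mathbf z$ and $\mathbf u$ are the values of its observed and hidden parents. The reward $Y\in\mathbf V$ has no children.

**Causal Bandits.** The learner knows $\mathcal G$ and a set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ of $N\ge2$ intervenable nodes. The arms are $do(X=x)$ for $X\in\mathbf X$ and $x\in\{0,1\}$, together with the observational arm $a_0$. Pulling arm $a$ reveals a fresh sample of $\mathbf V$ from its distribution $\mathbb P_a$. We write $\mu_a=\mathbb E_a[Y]$.

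**Simple Regret.** An algorithm that returns arm $\hat a$ after $T$ rounds has simple regret $r(T)=\max_a\mu_a-\mathbb E[\mu_{\hat a}]$. Regret $O(\sqrt{N/T})$ is attainable without the graph: run the algorithm of [4] and return the arm played in a random round.

**Model Assumptions.**

1. *Sparsity.* Each hidden node has at most $D$ children and takes at most $K$ values. Each observed node has at most $J$ hidden parents. Each observed node other than $Y$ has at most $d$ observed parents.
2. *Overlap.* For $V\ne Y$, every entry $\mathbb P(V=v\mid\mathbf z,\mathbf u)$ is at least $\gamma$.
3. *Strength.* For $V\ne Y$ and all $v,\mathbf z,\mathbf u,\mathbf u'$, we have $\mathbb P(V=v\mid\mathbf z,\mathbf u)\le\Lambda\,\mathbb P(V=v\mid\mathbf z,\mathbf u')$.

The reward may depend on all observed nodes in an arbitrary way. Semi-Markovian graphs are the case $D=2$. Unlike [16], we assume overlap at every non-reward node.

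The parameters are fixed and known, with $\Lambda>1$, $b\ge2$, $K\ge2$ and $0<\gamma\le(1-\theta)/2$. The last condition means that every table with entries in $[\frac{1-\theta}2,\frac{1+\theta}2]$ is allowed. Positive constants $c,C$ depend only on these parameters and may change between lines. We put $L=\log(NT)$ and $\tau=T/L$. Norms $\|\cdot\|$ are $L^2$ norms under the observational distribution.

**Preliminaries.** A *confounding path* of length $\ell$ is a sequence of distinct nodes
$$V_0\leftarrow U_1\to V_1\leftarrow\cdots\leftarrow U_\ell\to V_\ell,$$
with the $U_j$ hidden, in which $Y$ can occur only as an endpoint. At most $2b^\ell$ such paths start at any node. Let $B_R(V)$ consist of $V$ and the endpoints of its confounding paths of length at most $R$. Then $|B_R(V)|\le4b^R$.

Formally, $\mathcal G$ is *layered* if no two non-reward nodes are joined by both a confounding path and a directed path. This includes all graphs without confounders, parallel graphs with confounders, and the multivariate regression chain graphs of [7]. The reward may be confounded with its own causes.

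For $W\subseteq\mathbf V$, the c-factor [23] is the following function of an assignment $\mathbf v$ to $\mathbf V$:
$$Q[W](\mathbf v)=\sum_{\mathbf u}\mathbb P(\mathbf u)\prod_{V\in W}\mathbb P(v_V\mid \mathbf v_{\mathbf{Pa}(V)},\mathbf u).$$
For $X\notin W$ define $\pi_X^W=Q[W\cup\{X\}]/Q[W]$. This is a weighted average of entries of the table of $X$, so it lies in $[\gamma,1-\gamma]$ when $X\ne Y$.

For a set $B$ of non-reward nodes, the *local parameters* are the tables of $B$ and the distributions of its hidden parents. They determine $\pi_X^W$ whenever $W\cup\{X\}\subseteq B$. Lemma A.2 gives a finite set $\mathsf{Net}(B)$ of local parameters that approximates all these functions.

## 3 Simple Regret for Layered Graphs

In a layered graph, adjusting for observed nodes fails only because of confounding paths that end at $Y$. Our first algorithm scores each node by the information these paths can carry. It pulls the few arms with a high score and estimates all the others from observations.

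**Algorithm 1.** *Input:* $\mathcal G$, $\mathbf X$, $T$, a radius $R\ge1$ and a tolerance $\varepsilon$. Let $n=\lfloor T/3\rfloor$.

1. For $X\in\mathbf X$, let $\rho(X)$ be the sum of $\theta^{2(\ell-1)}$ over all confounding paths from $X$ to $Y$ of length $\ell\le R$. Put $\mathbf X_{\rm dir}=\{X:\rho(X)>\varepsilon^2\}$.
2. Divide $n$ rounds equally among the arms on $\mathbf X_{\rm dir}$, and play $a_0$ for $2n$ rounds. Estimate these arms by their average rewards.
3. For every other arm $a=do(X=x)$, let $B=B_R(X)\setminus\{Y\}$. Let $\Pi$ contain the functions $\pi_X^{B\setminus\{X\}}$, evaluated at $X=x$, for all parameters in $\mathsf{Net}(B)$.
4. Choose $\hat\pi\in\Pi$ by least-squares regression of $I=\mathbf 1\{X=x\}$ on the first $n$ observations.
5. On the second $n$ observations, with the forecasts $g_t$ defined below, compute
$$\hat\mu_a=\frac1n\sum_{t=1}^n\Big(g_t+\frac{I_t(Y_t-g_t)}{\hat\pi_t}\Big).\tag{1}$$
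6. Return an arm with the largest estimate.

*Steps 3–4.* The functions in $\Pi$ read only $B\setminus\{X\}$ and the observed parents of $B$. A subscript $t$ denotes their value on sample $t$.

*Step 5.* We cannot learn the conditional mean of $Y$, since it may be any function of all the nodes. The forecasts instead cancel the error of $\hat\pi$ against each candidate in $\Pi$. Put $e^\pi=1/\hat\pi-1/\pi$ and
$$\Phi_t=\sum_{\pi\in\Pi}\sum_{s=\pm1}\exp\Big(\sum_{j\le t}I_j\big[s\,e^\pi_j(Y_j-g_j)-(e^\pi_j)^2/8\big]\Big).\tag{2}$$
Using the earlier samples and the values $(e_t^\pi)_{\pi\in\Pi}$, the algorithm picks $g_t\in[0,1]$ such that $\Phi_t\le\Phi_{t-1}$ for every value of $(I_t,Y_t)$. Lemma B.3 shows that this is possible.

**Theorem 3.1.** *Let $\mathcal G$ be layered.*

*(a) If $b\theta^2<1$, then Algorithm 1, with suitable $R$ and $\varepsilon$, satisfies*
$$r(T)\le C\big(\tau^{-1/(2+\alpha)}+\tau^{-(2-\alpha)/(2+\alpha)}\big).$$

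*(b) If $b\theta^2\le1$, then for every $\varepsilon_0>0$ there is a constant $C(\varepsilon_0)$ such that Algorithm 1, with suitable $R$ and $\varepsilon$, has $r(T)\le\varepsilon_0$ whenever $T\ge C(\varepsilon_0)\log N$.*

The proof is in Appendix B.

## 4 Lower Bounds for Simple Regret

Algorithm 1 relies on confounding paths losing information faster than they multiply. When they do not, the observed nodes can reveal whether two distant hidden bits agree without revealing either bit. The reward then shares a secret with one intervenable node and can respond when that node is forced. We arrange that every other arm gives no information about which node this is.

**Theorem 4.1.** *Let $(D-1)\theta^2>1$. For all sufficiently large $N$ there is a layered graph satisfying Assumption 1, with $N$ intervenable nodes and $O(N)$ nodes in all, with the following property. For every $T$ and every algorithm, some CBN on this graph satisfying Assumptions 2 and 3 gives*
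$$r(T)\ge c\min\{1,\sqrt{N/T}\}.$$
*This holds even if the algorithm is given the observational distribution. All edges between observed nodes of the graph point into $Y$.*

Below the threshold, confounding still has a polynomial cost.

**Theorem 4.2.** *For all values of the parameters, all $N\ge b$ and all $T$, there is a layered graph on which every algorithm has, for some CBN satisfying Assumptions 1–3,*
$$r(T)\ge c\min\{\sqrt{N/T},\,T^{-1/(2+\alpha)}\}.$$

Theorem 4.1 uses hidden variables with at least three children. With additional directed edges, two children suffice.

**Theorem 4.3.** *Let $D=2$, $J,d\ge20$ and $\theta\ge0.98$. For all sufficiently large $N$, the lower bound of Theorem 4.1 holds on a semi-Markovian graph with $O(N)$ nodes, which is not layered.*

The proofs are in Appendix C. Together with Theorem 3.1 and the graph-free upper bound, they give our main conclusion.

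**Corollary 4.4.** *Consider the worst case over layered CBNs satisfying Assumptions 1–3, with $N$ sufficiently large.*

*(a) Let $J=2$, and fix a sufficiently small $\varepsilon_0>0$. Simple regret $\varepsilon_0$ takes $O(\log N)$ rounds if $(D-1)\theta^2\le1$, and $\Theta(N/\varepsilon_0^2)$ rounds otherwise.*

*(b) If $b\theta\le1$, the minimax simple regret is $\min\{\sqrt{N/T},\,T^{-1/(2+\alpha)}\}$, up to a factor $O(\sqrt{\log (NT)})$.*

## 5 Simple Regret for General Graphs

In a general graph, every intervenable node may share a hidden parent with one of its children. Observations then need not determine any arm's distribution, even approximately. Our second algorithm uses them to decide how often each arm must be pulled.

List the observed nodes in topological order as $V_1,V_2,\dots$, with $Y$ last, and put $p_j=\mathbb P(V_j=1\mid V_1,\dots,V_{j-1})$. We show that the likelihood ratio of an arm is nearly a combination of the innovations $V_j-p_j$ at nearby nodes. Innovations are orthogonal, so the reward cannot be sensitive to many neighbourhoods at once.

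For an arm $do(X=x)$, let $B=B_R(X)$ and $B^{j}=B\cap\{V_1,\dots,V_j\}$. Given local parameters $\vartheta$, define
$$w_j^\vartheta=\begin{cases}\mathbf 1\{X=x\}\big/\pi_X^{B^j\setminus\{X\}}&\text{if }X\in B^j,\\ 1&\text{otherwise,}\end{cases}\qquad c_j^\vartheta=w_j^\vartheta\big|_{V_j=1}-w_j^\vartheta\big|_{V_j=0}.$$
The coefficient $c_j^\vartheta$ depends only on nodes preceding $V_j$.

**Algorithm 2.** *Input:* $\mathcal G$, $\mathbf X$, $T$. Let $n=\lfloor T/4\rfloor$, let $R\ge1$ be least with $\theta^R\le\tau^{-1/2}$, and put $\varepsilon=R(b\theta)^R$.

1. Throughout, flip each observed reward independently with probability $(1-\theta)/2$.
2. Divide $n$ rounds equally among the arms with $Y\in B_R(X)$, and play $a_0$ for $2n$ rounds. Estimate these arms by their average rewards. Treat each other arm $a$ by Steps 3–6.
3. For $V_j\in B$, fit $\hat p_j$ to $V_j$ by least squares on the first $n$ observations. The candidates are $\pi_{V_j}^{W}$ at $V_j=1$, with $W=B_R(V_j)\cap\{V_1,\dots,V_{j-1}\}$ and parameters in $\mathsf{Net}(W\cup\{V_j\})$.
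4. Let $\mathcal F_a$ contain the functions $f^\vartheta=1+\sum_{V_j\in B}c_j^\vartheta(V_j-\hat p_j)$ for $\vartheta\in\mathsf{Net}(B)$.
5. Write $\hat{\mathbb E}$ and $\|\cdot\|_n$ for the empirical mean and norm on the second $n$ observations. Let $\hat h_a$ be the least $h\ge0$ such that
$$|\hat{\mathbb E}[Y(f-f')]|\le h\|f-f'\|_n+C_1\varepsilon\quad\text{for all }f,f'\in\mathcal F_a.\tag{3}$$
6. Pull $a$ for $n_a=\lfloor n\hat h_a^2/(2b^R)\rfloor$ rounds, with empirical mean $\hat{\mathbb E}_a$. Let $\hat f\in\mathcal F_a$ minimize $\hat{\mathbb E}[f^2]-2\hat{\mathbb E}_a[f]$, or be arbitrary if $n_a=0$. Put $\hat\mu_a=\hat{\mathbb E}[Y\hat f]$.
7. Return an arm with the largest estimate. If the budget runs out first, return $a_0$.

Here $C_1$ is a sufficiently large constant. The number $\hat h_a$ measures how much uncertainty about the distribution of arm $a$ matters for its reward.

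**Theorem 5.1.** *If $b\theta<1$, then on every CBN satisfying Assumptions 1–3, Algorithm 2 has*
$$r(T)\le C\,\tau^{-(1-\alpha)/2}\log (2T).$$

The proof is in Appendix D.

## 6 Conclusion

Large c-components and the failure of identifiability do not by themselves remove the value of causal side-information. On layered graphs with two hidden parents per node, the exponential saving in $N$ persists exactly up to the Kesten–Stigum bound.

Three questions remain open. The first is the location of the threshold on general graphs. For $J=2$ our results leave the range $1/(D-1)\le\theta\le1/\sqrt{D-1}$, because Lemma B.1 does not allow directed paths inside a c-component. The second is its location for $J>2$. The third is the optimal exponent for $1<\alpha<2$. Our guarantees concern the number of rounds; both algorithms search nets whose size is exponential in $b^R$.

## Appendix A. Preliminary Lemmas

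The upper bounds are trivial for bounded $\tau$, so we assume that $\tau$ is sufficiently large. Then $b^R\le T$ for all our choices of $R$.

**Lemma A.1.** *Let $\mathcal F$ be a finite class of functions bounded by a constant. Take $n$ independent samples and put $\kappa^2=\log(2|\mathcal F|/\delta)/n$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$|\hat{\mathbb E}f-\mathbb Ef|\le C(\|f\|\kappa+\kappa^2),\qquad \big|\|f\|_n-\|f\|\big|\le C\kappa .$$
*Suppose also that a bounded response has conditional mean $f^*$ given variables that determine all functions in $\mathcal F$. With probability at least $1-\delta$, its least-squares fit $\hat f\in\mathcal F$ satisfies $\|\hat f-f^*\|\le C(\min_{f}\|f-f^*\|+\kappa)$.*

These are standard consequences of Bernstein's inequality and a union bound, applied to $f$, to $f^2$, and to the excess squared loss. The last has mean $\|f-f^*\|^2$ and variance at most $C\|f-f^*\|^2$.

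We use concentration $O(NT)$ times, each with $\delta=(NT)^{-4}$. Failures add $O(1/T)$ to the regret, so we work on the event that none occurs.

**Lemma A.2.** *For a set $B$ of at most $4T$ non-reward nodes, there is a set $\mathsf{Net}(B)$ of local parameters satisfying Assumptions 1–3, with $\log|\mathsf{Net}(B)|\le C|B|\log T$, such that the following holds. For any admissible local parameters, some element of the net reproduces every $\pi_X^W$ with $W\cup\{X\}\subseteq B$ to within $T^{-2}$.*

*Proof.* There are $O(|B|)$ numerical parameters. Keep one admissible point from each cell of a grid of mesh $\delta$ that contains one.

Moving one table within its cell changes each $Q[W]$ by a relative amount at most $\delta/\gamma$. As a function of the law $\nu$ of one hidden node, $Q[W]=\sum_s\nu(s)F(s)$ with $\max F\le\Lambda^D\min F$. Moving $\nu$ therefore causes a relative change of at most $K\Lambda^D\delta$. Take $\delta=cT^{-3}$ and make these changes one at a time. ∎

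The next lemma is a classical contraction bound [3]. We write $\mathsf I$ for mutual information in nats.

**Lemma A.3.** *Let $X\to U\to V$ be a Markov chain, where $V$ is binary and its channel from $U$ satisfies Assumption 3. Then $\mathsf I(X;V)\le\theta^2\,\mathsf I(X;U)$.*

*Proof.* Let $p$ and $q$ be the largest and smallest values of $\mathbb P(V=1\mid U)$. The channel factors through a bit $Z$ with $\mathbb P(V=1\mid Z)=q+(p-q)Z$.

Put $a_1=\sqrt{p(1-q)}$ and $a_2=\sqrt{q(1-p)}$. Then $a_1\le\Lambda a_2$ and $a_1+a_2\le1$, so $a_1-a_2\le\theta$. For $y=q+(p-q)s$, Cauchy–Schwarz gives $y(1-y)\ge s(1-s)(a_1+a_2)^2$. Since $p-q=a_1^2-a_2^2$,
$$\frac{(p-q)^2}{y(1-y)}\le\frac{\theta^2}{s(1-s)}.$$
Hence $\theta^2\mathsf h(s)-\mathsf h(y)$ is concave in $s$, where $\mathsf h$ is binary entropy. Jensen's inequality gives $\mathsf I(X;V)\le\theta^2\mathsf I(X;Z)\le\theta^2\mathsf I(X;U)$. ∎

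## Appendix B. Proof of Theorem 3.1

Fix an arm $a=do(X=x)$. Let $S$ consist of $X$ and the non-reward nodes joined to it by confounding paths. Let $\mathbf U_S$ be the hidden parents of $S$, and let $\mathbf U^Y\subseteq\mathbf U_S$ be those that are also parents of $Y$. Let $A$ be the set of non-reward observed nodes that are neither in $S$ nor descendants of $S$. We use a set of nodes also to denote their values.

All children of $\mathbf U_S$ lie in $S\cup\{Y\}$, so $A$ is independent of $\mathbf U_S$. Because the graph is layered, $A$ contains every observed parent of $S$. Given $A$, the nodes of $S$ are therefore separate noisy functions of independent hidden variables.

Put $Z=(A,S\setminus\{X\})$. The intervention does not change the law of $(Z,\mathbf U^Y)$. The hidden nodes outside $\mathbf U_S$ are independent of $(\mathbf U_S,S)$ given $A$. So the law of $Y$ given $(A,S,\mathbf U_S)$ depends on $\mathbf U_S$ only through $\mathbf U^Y$, and it is also unchanged by the intervention. Thus
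$$\mu_a=\mathbb E\big[\,\mathbb E[Y\mid X=x,Z,\mathbf U^Y]\,\big].\tag{4}$$
The propensity for this adjustment is $\pi^*=\mathbb P(X=x\mid Z,\mathbf U^Y)\in[\gamma,1-\gamma]$. We first show that it is close to a local function of observed nodes.

Declare each observed node *open* independently with probability $\theta^2$. For $W\subseteq S\setminus\{X\}$ and $H\subseteq\mathbf U_S$, let $\mathrm{perc}(W,H)$ be the probability that $X$ is connected to $H$ by a path alternating between hidden nodes and open nodes of $W$.

**Lemma B.1 (after [20]).** $\ \mathsf I(X;H\mid A,W)\le\mathrm{perc}(W,H)$.

*Proof.* Condition on $A$ and use induction on $|W|$. If $H$ contains a parent of $X$, the right side is $1>\log2$. If $H$ contains no parent of $X$ or of $W$, the left side is zero.

Otherwise choose $V\in W$ with a parent in $H$. Put $W'=W\setminus\{V\}$, and obtain $H'$ by adding all hidden parents of $V$ to $H$. By the chain rule and Lemma A.3,
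$$\begin{aligned}\mathsf I(X;H\mid W)&\le \mathsf I(X;H\mid W')+\mathsf I(X;V\mid H,W')\\&\le\mathsf I(X;H\mid W')+\theta^2\,\mathsf I(X;H'\mid H,W')\\&=(1-\theta^2)\,\mathsf I(X;H\mid W')+\theta^2\,\mathsf I(X;H'\mid W').\end{aligned}$$
Conditioning on whether $V$ is open gives $\mathrm{perc}(W,H)=(1-\theta^2)\,\mathrm{perc}(W',H)+\theta^2\,\mathrm{perc}(W',H')$, which completes the induction. ∎

Let $\eta_R$ be the supremum, over graphs and nodes $X$, of the probability that some confounding path of length $R$ from $X$ has $V_1,\dots,V_R$ all open. Counting paths gives $\eta_R\le2(b\theta^2)^R$.

When $b\theta^2=1$ we still have $\eta_R\to0$. In an exploration of the open cluster of $X$, each open node exposes at most $b$ new nodes. The cluster size is therefore dominated by the total progeny of a branching process with $2b$ ancestors and $\mathrm{Binomial}(b,1/b)$ offspring, which is finite almost surely.

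**Lemma B.2.** *If $X\notin\mathbf X_{\rm dir}$, some $\pi^\circ\in\Pi$ satisfies $\|\pi^\circ-\pi^*\|\le\Delta$, where $\Delta=\sqrt{\eta_R}+\varepsilon+T^{-2}$.*

*Proof.* Put $W=B\setminus\{X\}$. At the true parameters, the function in Step 3 is $\pi^{\rm loc}=\mathbb P(X=x\mid A,W)$.

Let $H$ consist of $\mathbf U^Y$ and the hidden parents of $S\setminus B$. Given $(A,H)$, the nodes of $S\setminus B$ are independent of $B$. Pinsker's inequality and Lemma B.1 give
$$2\|\pi^*-\pi^{\rm loc}\|^2\le\mathsf I(X;S\setminus B,\mathbf U^Y\mid A,W)\le\mathsf I(X;H\mid A,W)\le\mathrm{perc}(W,H).$$
An open connection to $H$ extends to a confounding path ending in $(S\setminus B)\cup\{Y\}$. If that path is longer than $R$, its first $R$ nodes after $X$ are open. Otherwise it ends at $Y$. Hence $\mathrm{perc}(W,H)\le\eta_R+\rho(X)\le\eta_R+\varepsilon^2$. Now apply Lemma A.2. ∎

**Lemma B.3.** *The forecasts $g_t$ exist, and every $\pi\in\Pi$ satisfies*
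$$\Big|\sum_{t\le n}I_te_t^\pi(Y_t-g_t)\Big|\le\log(2|\Pi|)+\frac18\sum_{t\le n}(e_t^\pi)^2 .$$

*Proof.* If $I_t=0$, then $\Phi_t=\Phi_{t-1}$. Let $\phi_y(g)$ be the value of $\Phi_t$ when $I_t=1$, $Y_t=y$ and $g_t=g$. Hoeffding's lemma for a Bernoulli variable of mean $g$ gives
$$g\phi_1(g)+(1-g)\phi_0(g)\le\Phi_{t-1}.$$
If $\phi_1(0)\le\phi_0(0)$, take $g=0$. If $\phi_0(1)\le\phi_1(1)$, take $g=1$. Otherwise continuity gives a $g$ with $\phi_0(g)=\phi_1(g)$. In each case both values are at most $\Phi_{t-1}$.

Every term of $\Phi_n$ is therefore at most $\Phi_0=2|\Pi|$. Take logarithms. ∎

**Lemma B.4.** *If $X\notin\mathbf X_{\rm dir}$, then $|\hat\mu_a-\mu_a|\le C(\Delta+b^R/\tau+\tau^{-1/2})$.*

*Proof.* We may assume $\varepsilon\le1$, so $\Delta^2\le3\Delta$. Since $\log|\Pi|\le Cb^RL$, Lemmas A.1 and B.2 give $\|\hat\pi-\pi^\circ\|^2\le C(\Delta^2+b^R/\tau)$. By Lemma A.1, the same bound holds for the empirical norm on the second batch.

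Let $\mu^\circ$ and $\mu^*$ be the averages (1) with $\hat\pi$ replaced by $\pi^\circ$ and $\pi^*$, keeping the same forecasts. Lemma B.3 with $\pi=\pi^\circ$ gives
$$|\hat\mu_a-\mu^\circ|\le C(\Delta^2+b^R/\tau).$$
Next, $|\mu^\circ-\mu^*|\le C\|\pi^\circ-\pi^*\|_n\le C(\Delta+\tau^{-1/2})$.

Finally, $g_t$ is determined by the past and $Z_t$. Given the past and $(Z_t,\mathbf U_t^Y)$, the $t$-th term of $\mu^*$ therefore has mean $\mathbb E[Y\mid X=x,Z_t,\mathbf U^Y_t]$. By (4), its mean given only the past is $\mu_a$. The terms are bounded, so Azuma's inequality gives $|\mu^*-\mu_a|\le C\tau^{-1/2}$. ∎

Combining Lemma B.4 with Hoeffding's inequality for the arms of Step 2 gives
$$r(T)\le C\Big(\sqrt{\eta_R}+\varepsilon+\frac{b^R}{\tau}+\sqrt{\frac{1+|\mathbf X_{\rm dir}|}{\tau}}\Big).\tag{5}$$

*Part (a).* Let $j$ be least with $\theta^j\le\varepsilon$. At most $4b^j$ nodes lie in $B_j(Y)$. The sum of $\rho(X)$ over all other nodes is at most
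$$\sum_{\ell>j}2b^\ell\theta^{2\ell-2}\le C(b\theta^2)^j\le Cb^j\varepsilon^2.$$
Hence $|\mathbf X_{\rm dir}|\le Cb^j\le C\varepsilon^{-\alpha}$. Take $\varepsilon=\tau^{-1/(2+\alpha)}$, and let $R$ be least with $b^R\ge\tau^{2\alpha/(2+\alpha)}$. The second and fourth terms of (5) are $O(\tau^{-1/(2+\alpha)})$. Since $b\theta^2=b^{1-2/\alpha}$, the first and third are $O(\tau^{-(2-\alpha)/(2+\alpha)})$.

*Part (b).* Fix $R$ and $\varepsilon$ so that the first two terms of (5) contribute at most $\varepsilon_0/2$. We have $|\mathbf X_{\rm dir}|\le4b^R$, so the other terms tend to zero as $T/\log N\to\infty$. ∎

Part (b) does not need the bound $K$. For fixed $R$, one can let $\Pi$ be a fine grid of all $[\gamma,1-\gamma]$-valued functions of the at most $4(d+1)b^R$ bits read in Step 3.

## Appendix C. Proofs of Theorems 4.1–4.3

In this appendix, all nodes except $Y$ take the values $\pm1$, and all hidden nodes are fair signs. Every such observed node has conditional mean in $[-\theta,\theta]$, so Assumptions 2 and 3 hold.

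**Lemma C.1.** *Take a network with observed nodes $\mathbf W$ and with hidden nodes that include $U_0,\dots,U_M$, where $M\ge2$. Suppose that for each $i\in[M]$ there is a choice of tables such that:*

1. *the conditional law of $\mathbf W$ is unchanged when all hidden signs are flipped;*
2. *the marginal law of $\mathbf W$ does not depend on $i$;*
3. *$m_i=\mathbb E[U_0U_i\mid\mathbf W]$ satisfies $|m_i|\le\bar m$ and $\mathbb E|m_i|\ge c\bar m$, for a common $\bar m\in(0,1]$.*

*Add intervenable nodes $X_j$ with parent $U_j$ for $j\in[M]$, and a reward whose parents are $U_0$ and all the other observed nodes. Then every algorithm has $r(T)\ge c'\min\{\bar m,\sqrt{M/T}\}$ on one of $M$ CBNs that share the same observational distribution.*

*Proof.* The CBN $\mathcal C_i$ uses the $i$-th tables for $\mathbf W$. The node $X_i$ has conditional mean $\theta U_i$, and the other $X_j$ are independent fair signs. For $0<\epsilon\le\theta/4$, set
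$$\mathbb P(Y=1\mid\mathbf W,\mathbf X,U_0)=\tfrac12+\epsilon\,\mathrm{sgn}(m_i)\,(\theta m_i-X_iU_0).$$

Consider an arm that does not force $X_i$. Flipping $X_i$ together with all hidden signs preserves the joint law and fixes $(\mathbf W,X_iU_0)$. So $X_i$ is a fair sign independent of this pair, and
$$\mathbb E[X_iU_0\mid\mathbf W,\mathbf X]=\mathbb E[X_iU_0\mid\mathbf W]=\theta m_i .$$
Under this arm, $Y$ and the unforced $X_j$ are thus independent fair coins, independent of $\mathbf W$. Call this the *null law* of the arm. It does not depend on $i$.

Under $do(X_i=x)$ we have $\mathbb E[U_0\mid\mathbf W,\mathbf X]=0$. The law differs from the null law only in that $\mathbb P(Y=1\mid\mathbf W,\mathbf X)=\frac12+\epsilon\theta|m_i|$. The two arms on $X_i$ therefore beat every other arm by at least $c\theta\epsilon\bar m$. The Kullback–Leibler divergence from their null laws to their laws in $\mathcal C_i$ is at most $-\frac12\log(1-4\epsilon^2\bar m^2)\le4\epsilon^2\bar m^2$.

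Let $\mathbb D_i$ be the law of the algorithm's transcript in $\mathcal C_i$, and $\mathbb D_0$ its law when all arms are null. By the chain rule, $\sum_iKL(\mathbb D_0,\mathbb D_i)\le4\epsilon^2\bar m^2T$. By Pinsker's and Jensen's inequalities,
$$\frac1M\sum_i\mathbb D_i(\hat a\text{ forces }X_i)\le\frac1M+\sqrt{\frac{2\epsilon^2\bar m^2T}{M}} .$$
For $\epsilon=\min\{\theta/4,\ \bar m^{-1}\sqrt{M/(32T)}\}$ the right side is at most $3/4$. Some $\mathcal C_i$ then has regret at least $c\theta\epsilon\bar m/4$. ∎

If $M<N$, we add independent fair intervenable nodes to reach $N$. This does not affect the argument.

**Proof of Theorem 4.2.** Grow a tree from $U_0$. At each of $R$ levels, give every current hidden node $D-1$ observed children, and give each child $J-1$ new hidden parents. The last level has $M=b^R$ hidden nodes, which we call $U_1,\dots,U_M$.

In the $i$-th choice of tables, each observed node on the path from $U_0$ to $U_i$ has conditional mean $\theta$ times the product of its two neighbours on that path. All other observed nodes are fair. The $R$ products are independent fair signs, so $\mathbf W$ is uniform and $|m_i|=\theta^R=M^{-1/\alpha}$.

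Lemma C.1 gives $r(T)\ge c\min\{M^{-1/\alpha},\sqrt{M/T}\}$. Choose $R\ge1$ so that $M\le N$ and $M$ is within a factor $b$ of $\min\{N,T^{\alpha/(2+\alpha)}\}$. ∎

Above the threshold, we replace the tree by a graph with many paths between each pair of terminals.

**Lemma C.2.** *Let $D\ge3$ and $1\le z<D-1$. For large $N$ there are a length $\ell$ and a random multigraph with $O(N)$ vertices, each of degree $D$ or one, with the following property. The vertices of degree one include terminals $0,\dots,N$, and for each $i\ge1$ the set $\Omega_i$ of simple paths of length $\ell$ from $0$ to $i$ satisfies*
$$0<\mathbb E\sum_{\omega,\omega'\in\Omega_i}z^{|\omega\cap\omega'|}\le C\,(\mathbb E|\Omega_i|)^2 .$$
*Here $|\omega\cap\omega'|$ counts common edges, and the constants depend on $D$ and $z$.*

*Proof.* Take $k=C_0N$ core vertices with $D$ half-edges each, and $N+1$ terminals with one half-edge each. Add a spare terminal if needed to make the total number $H$ of half-edges even. Match the half-edges uniformly at random.

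For large $C_0$, the number $\beta=kD(D-1)/H$ is at least $(z+D-1)/2>z$. Choose $\ell=O(\log N)$ with $(\beta/z)^\ell\ge\beta H$.

Any $s\le2\ell$ disjoint pairs of half-edges are all matched with probability $(1+o(1))H^{-s}$. Between two specified half-edges there are at most $(kD(D-1))^{t-1}$ potential paths of length $t$. Between terminals this count is exact up to a factor $1+o(1)$ for $t\le\ell$. Hence $\mathbb E|\Omega_i|=(1+o(1))\nu$, where $\nu=\beta^{\ell-1}/H$.

Condition on the presence of a path $\omega$. Any $\omega'\in\Omega_i$ consists of $s$ edges of $\omega$ and $q$ *detours*. A detour is a subpath that has both ends on $\omega$ and shares no edge or interior vertex with it. The *pattern* of $\omega'$ lists, in order, the first half-edge, last half-edge and length of each detour. It determines the portions of $\omega'$ that run along $\omega$.

The detour lengths sum to $\ell-s$. So the conditional expected contribution of one pattern to $\sum_{\omega'}z^{|\omega\cap\omega'|}$ is at most
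$$2z^s\beta^{\ell-s-q}H^{-q}.$$
We sum this in three cases.

* If $q=0$, then $\omega'=\omega$, which contributes $z^\ell\le\nu$.
* If $q=1$, the pattern is fixed by the lengths $s_1,s_2$ of the common prefix and suffix, and by at most $D^2$ choices of half-edges. The total is at most $2D^2\nu\sum_{s_1,s_2\ge0}(z/\beta)^{s_1+s_2}\le C\nu$.
* If $q\ge2$, there are at most $(D^2(\ell+1)^3)^q$ patterns. The total is at most $2\beta^\ell\sum_{q\ge2}(D^2(\ell+1)^3/H)^q=o(\nu)$.

Summing over $\omega$ gives the bound $C\nu^2$. ∎

**Proof of Theorem 4.1.** Use Lemma C.2 with $z=\theta^{-2}$. Place a hidden sign $U_v$ at each vertex. For each non-loop edge $e=vv'$, add an observed node $W_e=\xi_eU_vU_{v'}$, where the $\xi_e$ are independent signs of mean $\theta$. These tables are used for every $i$, so conditions 1 and 2 of Lemma C.1 hold.

Put $F_i=\sum_{\omega\in\Omega_i}\prod_{e\in\omega}W_e$. Averaging also over the multigraph,
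$$\mathbb E[F_im_i]=\mathbb E[F_iU_0U_i]=\theta^\ell\,\mathbb E|\Omega_i|,\qquad \mathbb E[F_i^2]=\theta^{2\ell}\,\mathbb E\sum_{\omega,\omega'}z^{|\omega\cap\omega'|}.$$
Cauchy–Schwarz and Lemma C.2 give $\mathbb E[m_i^2]\ge c$.

Some fixed multigraph therefore has $\sum_i\mathbb E[m_i^2]\ge cN$. Since $|m_i|\le1$, at least $cN/2$ of its terminals have $\mathbb E|m_i|\ge c/2$. Apply Lemma C.1 to these terminals with $\bar m=1$. In the resulting graph, every hidden node has at most $D$ children, every observed node has at most two hidden parents, and only $Y$ has observed parents. ∎

**Proof of Theorem 4.3.** Use Lemma C.2 with degree $3$ and $z=1.8$. Terminals keep their hidden signs. Replace the hidden sign at each core vertex by ten observed *helpers*. Each helper shares a separate hidden sign with each of the three incident edge nodes. It reports whether its three signs are equal, and the report is correct with probability $(1+\theta)/2\ge0.99$.

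An edge node has the helpers at its ends as observed parents. At each core end, it selects the sign it shares with the first helper that reports equality, or with helper 1 if none does. It outputs the product of its two selected signs and $\xi_e$. Every hidden node now has at most two children, and every non-reward node has at most $20$ parents of each kind. Conditions 1 and 2 of Lemma C.1 still hold.

A helper reports equality with probability at least $1/4$, and such a report is true with probability at least $0.97$. The three selected signs at a vertex are thus equal with probability $p\ge0.97\,(1-(3/4)^{10})>0.91$. By symmetry, any two of them have correlation $\phi=(4p-1)/3>0.88$. The selected signs at different vertices are independent.

With $F_i$ as before, $\mathbb E[F_im_i]=\theta^\ell\phi^{\ell-1}\,\mathbb E|\Omega_i|$. In degree three, each interior vertex common to two paths lies on a common edge. Two paths with $s$ common edges therefore have at most $2s$ common interior vertices. Their contribution to $\mathbb E[F_i^2]$ is at most
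$$\theta^{2\ell-2s}\phi^{2\ell-2-4s}\le\theta^{2\ell}\phi^{2\ell-2}z^s,$$
because $(\theta\phi^2)^{-2}<1.8$. Again $\mathbb E[m_i^2]\ge c$, and the proof concludes as for Theorem 4.1. ∎

## Appendix D. Proof of Theorem 5.1

Step 1 multiplies all reward gaps by $\theta$ and makes $Y$ satisfy Assumptions 2 and 3. We analyze this modified reward.

Let $\sigma(X,V)$ be the sum of $\theta^\ell$ over all confounding paths from $X$ to $V$, where $\ell$ is the length of the path, and put $\sigma(X,X)=1$. Since $b\theta<1$,
$$\sum_V\sigma(X,V)\le C,\qquad\sum_{V\notin B_R(X)}\sigma(X,V)\le C(b\theta)^R.\tag{6}$$
The choice of $R$ also gives $b^R\tau^{-1/2}\le C\varepsilon$.

The next lemma holds for every assignment to the observed nodes, which is why directed edges do not affect it.

**Lemma D.1.** *For distinct observed nodes $X\ne Y$ and $V^*$, and any $W\subseteq\mathbf V\setminus\{X,V^*,Y\}$, we have pointwise*
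$$\big|\pi_X^{W\cup\{V^*\}}-\pi_X^W\big|\le C\sigma(X,V^*).$$

*Proof.* Fix the observed values, and restrict each hidden node to its support. Each table becomes a positive function $\psi_V$ of the hidden parents of $V$, with $\max\psi_V\le\Lambda\min\psi_V$. Let $\lambda$ be the law of $\mathbf U$ proportional to $\mathbb P(\mathbf u)\prod_{V\in W}\psi_V$. Define $\lambda'$ in the same way, with the extra factor $\psi_{V^*}$.

For a set $H$ of hidden nodes, let $\delta(H)$ be the maximum minus the minimum of the logarithm of the ratio of the two marginals on $H$. Changing one coordinate at a time shows that
$$\delta(H)\le\sum_{U\in H}\ \max\ \delta(\{U\}),\tag{7}$$
where each maximum is over the systems obtained by fixing the values of $H\setminus\{U\}$.

We claim that in every such system of factors,
$$\delta(\{U\})\le\log\Lambda\sum_{\omega}\theta^{k(\omega)}.\tag{8}$$
The sum is over simple paths $\omega$ from $U$ to $V^*$ that alternate between hidden nodes and factors, and $k(\omega)$ counts the factors before $V^*$. We use induction on the number of hidden nodes.

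Let $\psi_1,\dots,\psi_k$ be the factors involving $U$, and take two values $s,s'$ of $U$. Switch the value seen by these factors from $s'$ to $s$, one factor at a time. This gives
$$\frac{\lambda(U=s)}{\lambda(U=s')}=\frac{\mathbb P(U=s)}{\mathbb P(U=s')}\prod_{j=1}^k\frac{\mathbb E_j\psi_j(s,\cdot)}{\mathbb E_j\psi_j(s',\cdot)} .$$
Here $\mathbb E_j$ refers to the system with $U$ and $\psi_j$ removed, in which earlier factors see $s$ and later ones see $s'$. The same identity holds for $\lambda'$. We compare the two products term by term, treating $\psi_{V^*}$ as the constant $1$ under $\lambda$.

The term belonging to $V^*$, if present, changes in logarithm by at most $\log\Lambda$. For any other term, let $H$ be the remaining arguments of $\psi_j$. Let $\varphi$ be the log-ratio of the two marginals on $H$ in the reduced system. Interpolate between these marginals by the tilt $e^{t\varphi}$, for $0\le t\le1$.

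The derivative in $t$ of the logarithm of the term is the difference between the means of $\varphi$ under two laws, obtained by further weighting with $\psi_j(s,\cdot)$ and $\psi_j(s',\cdot)$. Their likelihood ratio lies in an interval $[y,\Lambda^2y]$ containing $1$. Their total variation distance is thus at most
$$\frac{(1-y)(\Lambda^2y-1)}{\Lambda^2y-y}\le\frac{\Lambda-1}{\Lambda+1}=\theta .$$
So this term changes in logarithm by at most $\theta\,\delta(H)$, computed in the reduced system. Applying (7) and the induction hypothesis, and summing over $j$, proves (8).

Finally, $\pi_X^W$ and $\pi_X^{W\cup\{V^*\}}$ are the means of $\psi_X\in[0,1]$ under $\lambda$ and $\lambda'$. They differ by at most $\delta(H)$, where $H$ is now the set of hidden parents of $X$. Apply (7) and (8). ∎

Fix an arm $a=do(X=x)$ with $Y\notin B=B_R(X)$. Its likelihood ratio is
$$w_a=\frac{\mathbb P_a}{\mathbb P}=\frac{\mathbf 1\{X=x\}}{\pi_X^{\mathbf V\setminus\{X\}}}\le\frac1\gamma,\qquad\text{and}\qquad \mu_a=\mathbb E[Yw_a].$$
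Define the reward increments and their local size by
$$y_j=\mathbb E[Y\mid V_1,\dots,V_j]-\mathbb E[Y\mid V_1,\dots,V_{j-1}],\qquad h_a^2=\sum_{V_j\in B}\|y_j\|^2 .$$
The increments are orthogonal, so $\sum_j\|y_j\|^2\le1/4$. Each node belongs to the set $B$ of at most $8b^R$ arms. Therefore
$$\sum_ah_a^2\le2b^R.\tag{9}$$

**Lemma D.2.** *The functions in $\mathcal F_a$ are bounded by $C$, and some $f^\circ\in\mathcal F_a$ satisfies $\|f^\circ-w_a\|\le C\varepsilon$. Moreover,*
$$|\mathbb E[Y(f-f')]|\le h_a\|f-f'\|+C\varepsilon\quad\text{for all }f,f'\in\mathcal F_a.$$

*Proof.* The function $p_j$ is $\pi_{V_j}^{\{V_1,\dots,V_{j-1}\}}$ at $V_j=1$. Delete the factors outside $B_R(V_j)$ one at a time, using Lemma D.1 and (6). This changes it by at most $C(b\theta)^R$. Lemmas A.1 and A.2 then give $\|\hat p_j-p_j\|\le C\varepsilon$.

For every admissible $\vartheta$ we have $|c_j^\vartheta|\le C\sigma(X,V_j)$. Indeed, the coefficient vanishes before $X$ and is bounded at $X$. After $X$, Lemma D.1 compares both values of $w_j^\vartheta$ with $w_{j-1}^\vartheta$. By (6), $\sum_j\sup|c_j^\vartheta|\le C$. Hence $f^\vartheta$ is bounded, and it lies within $C\varepsilon$ in norm of
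$$\tilde f^\vartheta=1+\sum_{V_j\in B}c_j^\vartheta(V_j-p_j).$$
A difference $g=\tilde f^\vartheta-\tilde f^{\vartheta'}$ is a sum of martingale differences at the nodes of $B$. Thus
$$|\mathbb E[Yg]|=\Big|\mathbb E\Big[g\sum_{V_j\in B}y_j\Big]\Big|\le h_a\|g\|,$$
which proves the last assertion.

Now let $\vartheta$ be the true local parameters, and let $p_j^B$ be $\pi_{V_j}^{B^{j-1}}$ at $V_j=1$. Summing the c-factors over the value of $V_j$ gives
$$w_{j-1}^\vartheta=p_j^B\,w_j^\vartheta\big|_{V_j=1}+(1-p_j^B)\,w_j^\vartheta\big|_{V_j=0}.$$
Telescoping, we obtain
$$1+\sum_{V_j\in B}c_j^\vartheta(V_j-p_j^B)=\frac{\mathbf 1\{X=x\}}{\pi_X^{B\setminus\{X\}}}.$$
The right side is within $C(b\theta)^R$ of $w_a$, by Lemma D.1 and (6), deleting the factor of $Y$ first. By Lemma D.1 again, the left side differs from $\tilde f^\vartheta$ by at most
$$C\sum_{V_j\in B}\sum_{V\notin B}\sigma(X,V_j)\,\sigma(V_j,V)\le C\sum_{\ell+\ell'>R}(b\theta)^{\ell+\ell'}\le C\varepsilon .$$
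Replacing $\vartheta$ by its representative in the net adds at most $C|B|T^{-2}\le C\varepsilon$. ∎

We now prove the theorem. The classes $\mathcal F_a$ are fixed by the first batch of observations, and $\log|\mathcal F_a|\le Cb^RL$. By Lemma A.1, the second batch estimates every $\mathbb E[Yf]$ and every $\|f-f'\|$ to within $C\varepsilon$. For large $C_1$, Lemma D.2 then shows that $h=h_a$ satisfies (3). Hence $\hat h_a\le h_a$, and (9) gives $\sum_an_a\le n$. The algorithm stays within its budget.

The population version of the objective in Step 6 is
$$\mathbb E[f^2]-2\mathbb E_a[f]=\|f-w_a\|^2-\|w_a\|^2 .$$
Put $\kappa^2=b^RL/(n_a+1)$, and suppose $n_a\ge1$. Since $w_a\le1/\gamma$ and $n_a\le n$, Lemma A.1 bounds the sampling error in the difference of the objectives at $f$ and $f^\circ$ by $C(\|f-f^\circ\|\kappa+\kappa^2)$. The minimizer therefore satisfies
$$\|\hat f-w_a\|^2\le C\varepsilon^2+C\big(\|\hat f-f^\circ\|\kappa+\kappa^2\big),$$
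and so $\|\hat f-f^\circ\|\le C(\varepsilon+\kappa)$. This also holds when $n_a=0$, because the functions are bounded.

By (3) and the inequality $\hat h_a^2<2b^R(n_a+1)/n$,
$$|\hat\mu_a-\mu_a|\le|\hat{\mathbb E}[Y(\hat f-f^\circ)]|+C\varepsilon\le C(\hat h_a\kappa+\varepsilon)\le C(b^R\tau^{-1/2}+\varepsilon)\le C\varepsilon .$$
At most $8b^R$ interventional arms are pulled in Step 2. By Hoeffding's inequality, their estimates and that of $a_0$ also have error at most $C\varepsilon$. Therefore
$$r(T)\le CR(b\theta)^R\le C\,\tau^{-(1-\alpha)/2}\log(2T).\qquad∎$$
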